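# The Minimax Runtime of Federated Local Training with Pairwise Feature Heterogeneity and Network Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning (FL) differ in their data and in the time they take to respond. Harshvardhan, Yu, Rosing and Mazumdar describe such a system by its delays $\tau_i$ and its pairwise feature heterogeneities $B_{ij}$, and they let fast clients stand in for similar slow ones. We determine how quickly this system can be trained when the clients have convex losses and can solve local subproblems. Put $b_i=1+\frac1m\sum_jB_{ij}$, and let $T_\rho$ solve

$$\frac1m\sum_{j=1}^m\ \min_{i\in[m]}\Big(B_{ij}+\frac{b_i\tau_i}{T}\Big)=\rho .$$

For every heterogeneity matrix, every delay profile and every fixed small $\eta>0$, the optimal wall-clock time on ill-conditioned problems lies between $\tau_{\max}+T_{1+\eta}$ and $\tau_{\max}+T_{1-\eta}$, up to logarithmic factors. The upper bound comes from a synchronous selection scheme. It converges to the exact optimum and depends only polylogarithmically on the condition number. The lower bound holds for linear regression, against all asynchronous span algorithms with unlimited local computation. The two bounds reveal a sharp threshold. Proxies with average error below $1$ can take over almost all of a straggler's work, while proxies with error just above $1$ can be worthless.

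## 1 Introduction

In FL, a server trains one model on data held by $m$ clients [2]. A synchronous round lasts as long as its slowest participant, which favors selecting fast clients. But fast clients may represent the population poorly. Client selection has to balance these two effects.

Harshvardhan et al. [1] gave this tradeoff a precise form. For linear regression with feature covariances $A_i$ and average $A$, they identify the *feature heterogeneity*

$$B_{ij}=\|(A_i-A_j)A^{-1}\|$$

as the quantity that governs speed. A selected set $S$ represents each client by its nearest member, with average error $h(S)=\frac1m\sum_j\min_{i\in S}B_{ij}$. FedAvg on $S$ then runs in time

$$O\Big(\kappa\,\frac{\max_{i\in S}\tau_i}{1-2h(S)^2}\,\log\frac1\epsilon\Big),$$

where $\kappa$ is the condition number. They choose $S$ to minimize this expression, and they treat sampling distributions in the same way.

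This optimizes an upper bound for one algorithm, so it leaves the best possible runtime unknown. The guarantee also stops at a neighborhood of the optimum. Finally, it assumes $\frac1m\sum_jB_{ij}<1/\sqrt2$ for every $i$. That forces every $A_i$ to be invertible, so every client needs at least as many samples as features.

We find the best possible runtime with local training, with no restriction on the size of $B$. Define

$$b_i=1+\frac1m\sum_{j}B_{ij},\qquad H(T)=\frac1m\sum_{j}\min_{i}\Big(B_{ij}+\frac{b_i\tau_i}{T}\Big). \tag{1}$$

The function $H$ is continuous and strictly decreasing from $\infty$ to $0$. Let $T_\rho=H^{-1}(\rho)$. For a *proxy map* $\beta:[m]\to[m]$, put

$$h(\beta)=\frac1m\sum_jB_{\beta(j),j},\qquad \mathrm{load}(\beta)=\frac1m\sum_jb_{\beta(j)}\tau_{\beta(j)} .$$

Since $H(T)=\min_\beta\{h(\beta)+\mathrm{load}(\beta)/T\}$, we have the equivalent form

$$T_\rho=\min_{\beta:\ h(\beta)<\rho}\ \frac{\mathrm{load}(\beta)}{\rho-h(\beta)} . \tag{2}$$

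### 1.1 Main Contributions

**Algorithm Design.** The scheme `ProxySweep` assigns proxies according to (1) and samples tiers of clients with similar delays. It reaches any accuracy in time $\tilde O(\tau_{\max}+T_{1-\eta})$, however far apart the local optima are (Theorem 4).

**Theoretical Optimality.** For *every* $B$ and $\tau$, we construct a linear regression problem that needs time $\Omega(\tau_{\max}+\eta T_{1+\eta}/\log m)$ (Theorem 5). This is the main technical result. It covers adaptive selection, asynchrony, momentum, variance reduction and local Newton steps.

**A Sharp Threshold for Proxies.** The constant $1$ in these bounds is a property of the problem. Changing one distance $B_{ij}$ by an arbitrarily small fixed percentage can essentially square the optimal runtime (Section 3).

## 2 Related Works

**Data heterogeneity in FL.** Without similarity between clients, about $\sqrt\kappa$ rounds are necessary, even with unlimited local work [3]. Under $\delta$-Hessian similarity and $\mu$-strong convexity, the optimal count is about $\sqrt{\delta/\mu}$ [3, 4]. Wang [5] studies this setting with capped participation. When the clients share a minimizer, proximal and projection methods admit rates that can be much better than those given by $\kappa$ [6, 7]. These results do not describe how a pairwise geometry of clients interacts with unequal delays. Selecting proxies by facility location goes back, in FL, to DivFL [8].

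**Latency heterogeneity in FL.** Tyurin and Richtárik [9] prove optimal time complexities for stochastic gradient methods with unequal worker speeds. With heterogeneous data, their optimization term is multiplied by the largest delay. Tyurin [10] shows that the usual first- and second-order similarity assumptions do not improve the statistical term. These works count stochastic gradients and measure similarity, if at all, by global constants.

**Both data and latency heterogeneity in FL.** The closest work is [1]. Like Luo et al. [11], it selects clients by minimizing a runtime upper bound. We are not aware of a published lower bound for local training in terms of the full pair $(B,\tau)$.

**Techniques.** Our surrogate uses the gradient correction of DANE [12]. The inner iteration is a minibatch Point-SAGA step [13] with a Halpern-type anchor [14]. Geometric sweeps of a proximal parameter appear in alternating direction methods [15], including a noncommutative case analyzed by Widlund [16], and in recursive regularization [17]. The lower bound follows the chain argument of [3] and uses Bourgain's embedding [18]. Its rotating frame is related to IMS localization [19].

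## 3 Motivation

We first evaluate (2) in three scenarios. Delays are sorted, so $\tau_1\le\dots\le\tau_m$.

**(a) Weak heterogeneity.** Under the assumption of [1], the map $\beta\equiv1$ gives $T_{0.9}\le9\tau_1$. The fastest client can do all the training, and the others only supply logarithmically many gradients.

**(b) Long-tailed delays.** The identity map gives $T_\rho\le\frac1{\rho m}\sum_ib_i\tau_i$. Even without proxies, heterogeneity is paid for at a weighted *average* of the delays.

**(c) One straggler with one proxy.** Take three clients with delays $(1,1,W)$, where $W\ge6$. Let $B_{12}=B_{13}=W$ and $B_{23}=3h$, with fixed $h\in(0,2]$. Then $W/3\le b_i\le W$ for all $i$.

- If $h\le1-2\eta$, replacing client 3 by client 2 gives $T_{1-\eta}\le W/\eta$. The optimal runtime is $\tilde O(W)$.
- If $h\ge1+\eta$, every map with $h(\beta)<1+\eta$ has $\beta(3)=3$. Hence $T_{1+\eta}\ge W^2/18$, and the optimal runtime is $\Omega(W^2)$.

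**Findings and Key Insights.** By (a), once local training is allowed, the real tradeoff begins outside the regime of [1]. By (c), proxies do not lose their value gradually. At $h=1.01$, client 2 is at constant distance from the straggler, in a population of diameter $W$. Yet the runtime is, up to logarithms, what (b) gives with no proxy at all.

## 4 Problem Setting

We minimize $f=\frac1m\sum_{i=1}^mf_i$ over $\mathbb R^d$, where $m\ge2$, starting from $w_0=0$. An *$\epsilon$-minimizer* is a point $w$ with $f(w)-f^\star\le\epsilon\,(f(w_0)-f^\star)$.

A request to client $i$ is answered after time $\tau_i$, where $0<\tau_1\le\dots\le\tau_m$. As in [1], this delay covers both communication and local computation, and server computation is free. We allow a request to ask for a gradient or a local proximal step. The model therefore describes systems whose delays are dominated by the network.

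**Assumption 1 (Loss).** Each $f_i$ is convex and differentiable. The average $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

**Assumption 2 (Pairwise Feature Heterogeneity).** For all $i,j\in[m]$ and $x,y\in\mathbb R^d$,

$$\big\|\nabla(f_i-f_j)(x)-\nabla(f_i-f_j)(y)\big\|\le B_{ij}\,\|\nabla f(x)-\nabla f(y)\| .$$

For linear regression this says exactly that $\|(A_i-A_j)A^{-1}\|\le B_{ij}$. For general losses, setting $y=w^\star$ gives the pairwise assumption of [1], with $\Gamma_{ij}=\|\nabla f_i(w^\star)-\nabla f_j(w^\star)\|$. We place no bound on $\Gamma_{ij}$.

Replacing $B$ by its shortest-path closure does not change the class of problems. We therefore assume that $B$ is a pseudometric. The server knows $B$, $\tau$, $L$ and $\mu$.

*Notation:* Norms are Euclidean or spectral, and $\mathrm{prox}_{g}(z)=\arg\min_x\{g(x)+\frac12\|x-z\|^2\}$. We fix $\eta\in(0,\frac12]$. The symbol $\tilde O$ hides powers of $1/\eta$ and of the logarithms of $\kappa$, $1/\epsilon$ and $\tau_m/\tau_1$.

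## 5 Proposed Client Selection Scheme

The scheme replaces $f$ by a surrogate held by the proxies. It estimates proximal points of the surrogate by sampling clients, and it chains these estimates over logarithmically many scales. Proofs are in the Appendix. Throughout this section, $\rho=1-\eta$ and $\sigma=1-\rho^2$.

### 5.1 `ProxySweep`

**Definition 1 (Coefficients).** Let $\beta(j)\in\arg\min_i\,(B_{ij}+b_i\tau_i/T_\rho)$. Put $\alpha_i=|\beta^{-1}(i)|/m$ and $a_i=\alpha_ib_i$. Group the clients with $\alpha_i>0$ into *tiers* according to $\lfloor\log_2(\tau_i/\tau_1)\rfloor$. For a tier $S$ and $i\in S$, set

$$a_S=\sum_{i\in S}a_i,\qquad \tau_S=\max_{i\in S}\tau_i,\qquad p_S\propto a_S^{2/3}\tau_S^{-1/3},\qquad q_i=\frac{p_Sa_i}{a_S},$$

where $\sum_Sp_S=1$. Finally, let $M=\big(\sum_Sa_S^2/p_S^2\big)^{1/2}$.

The number of tiers is $\ell\le1+\log_2(\tau_m/\tau_1)$. Since $H(T_\rho)=\rho$,

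$$h(\beta)\le\rho,\qquad \sum_ia_i\tau_i=\mathrm{load}(\beta)\le T_\rho . \tag{3}$$

At the current model $w$, one round with all clients computes $\nabla f(w)$. It defines the surrogate

$$F=\sum_{i:\,\alpha_i>0}\phi_i,\qquad \phi_i(x)=\alpha_i\big[f_i(x)-\langle\nabla f_i(w)-\sigma\nabla f(w),\,x\rangle\big], \tag{4}$$

which satisfies $\nabla F(w)=\sigma\nabla f(w)$.

> **Algorithm 1: `ProxySweep`**
>
> Set $\gamma_0=16/(\eta^2\mu)$, $J=1+\lceil\log_2(\gamma_0L)\rceil$ and $N=\lceil64M\sqrt J/\eta^2\rceil$. Start at $w=w_0$ and repeat for $R$ phases:
>
> 1. Collect $\nabla f(w)$ and define $\phi_i$ by (4).
> 2. Set $z_0=w$. For $j=0,\dots,J-1$, set $z_{j+1}=\texttt{Estimate}(z_j,\,2^{-j}\gamma_0)$.
> 3. Set $w\leftarrow z_J$.
>
> **`Estimate`$(z,\gamma)$:** Set $x_0=z$ and $v_i=\nabla\phi_i(w)=\alpha_i\sigma\nabla f(w)$. For $n=1,\dots,N$:
>
> 1. Form $\bar x=(1-\frac1n)\,x_{n-1}+\frac1n\big(z-\gamma\sum_iv_i\big)$. Sample a tier $S$ with probability $p_S$.
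> 2. Each $i\in S$ returns $u_i=\mathrm{prox}_{\lambda_i\phi_i}(\bar x+\lambda_iv_i)$, where $\lambda_i=\gamma/(nq_i)$.
> 3. Set $v_i\leftarrow v_i+(\bar x-u_i)/\lambda_i$ for $i\in S$, and $x_n=\sum_{i\in S}(a_i/a_S)\,u_i$.
>
> Return $x_N$.

The first lemma shows that the surrogate inherits the structure of $f$, and that minimizing it makes progress on $f$.

**Lemma 1 (Surrogate).** For $x,y\in\mathbb R^d$, let $\Delta_F=\nabla F(x)-\nabla F(y)$. Then

1. $\eta\mu\|x-y\|\le\|\Delta_F\|\le2L\|x-y\|$;
2. $\|\nabla\phi_i(x)-\nabla\phi_i(y)\|\le(a_i/\eta)\,\|\Delta_F\|$;
3. $\|\nabla f(x)\|\le\rho\,\|\nabla f(w)\|+2\|\nabla F(x)\|/\sigma$.

Next, the subroutine has the same relative accuracy at every scale $\gamma$. Neither $L$ nor $\mu$ appears in its error.

**Lemma 2 (Proximal Estimate).** If $y=\mathrm{prox}_{\gamma F}(z)$, then the output of `Estimate`$(z,\gamma)$ satisfies

$$\big(\mathbb E\|x_N-y\|^2\big)^{1/2}\le\frac{\gamma M}{\eta N}\,\|\nabla F(y)-\nabla F(w)\| .$$

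Halving $\gamma$ repeatedly turns these estimates into a small gradient. The errors at different scales add in squares.

**Lemma 3 (Sweep).** In each phase, conditionally on $w$, we have $\big(\mathbb E\|\nabla F(z_J)\|^2\big)^{1/2}\le\frac\eta4\|\nabla F(w)\|$.

**Theorem 4 (Upper Bound).** Under Assumptions 1 and 2, Algorithm 1 with $R=\lceil\eta^{-1}\ln(\kappa/\epsilon)\rceil$ returns $w$ with $\mathbb Ef(w)-f^\star\le\epsilon\,(f(w_0)-f^\star)$. Its expected runtime is at most

$$R\,\Big(\tau_m+130\,\eta^{-2}J^{3/2}\sqrt\ell\;T_{1-\eta}\Big)=\tilde O\big(\tau_m+T_{1-\eta}\big).$$

### 5.2 Computational Efficiency

One evaluation of $H$ costs $O(m^2)$ operations. Any $T\in[T_\rho,2T_\rho]$ may be used in Definition 1, at the cost of a factor two in runtime. Selection therefore reduces to a one-dimensional bisection. Each selected client exchanges $O(1)$ vectors per round.

**Remark 1 (Inexact Local Solves).** If $N$ is doubled, it suffices to compute each $u_i$ to within $\gamma\eta\|\nabla F(w)\|/(128N\sqrt J)$. Finitely many local gradient steps achieve this, although their number grows with $\kappa$.

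## 6 Theoretical Optimality via Linear Regression

Let $f_i(w)=\frac12(w-w_i^\star)^\top A_i(w-w_i^\star)$. We use a coordinate-free, asynchronous version of the model of Arjevani and Shamir [3].

**Definition 2 (Span Algorithms).** At time $t$, the server may use any vector in the span of those it has received. Any vector received from client $i$ at time $t\ge\tau_i$ lies in the smallest $A_i$-invariant subspace containing $\nabla f_i(0)$ and the server's span at time $t-\tau_i$. Nothing is received from client $i$ before time $\tau_i$.

Thus a client may apply any number of gradient, proximal or Newton steps, or any function of its covariance. Messages may contain any number of vectors. The schedule and all scalar coefficients may be random, and may even depend on the whole instance. Algorithm 1 and both schemes of [1] are span algorithms.

Let $\Upsilon$ be the maximum of $m$, $1/\eta$, $1/\epsilon$, $\tau_m/\tau_1$, and the nonzero $B_{ij}$ and their reciprocals.

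**Theorem 5 (Lower Bound).** There are absolute constants $c,C>0$ with the following property. For every pseudometric $B$, all delays $\tau$ and every $\epsilon\le10^{-5}$, there is a linear regression problem that satisfies Assumptions 1 and 2 with $\kappa\le\Upsilon^C$, and on which no span algorithm finds an $\epsilon$-minimizer before time

$$c\,\Big(\tau_m+\frac{\eta\,T_{1+\eta}}{\log m}\Big).$$

If $m^{-2}\sum_{i,j}B_{ij}\ge C\eta^{-1}\log m$, the second term may be multiplied by $\log(1/\epsilon)$.

The bound holds for every realization of the algorithm's randomness. By Markov's inequality, it also bounds the expected time needed for expected accuracy $\epsilon/2$, up to a factor two.

**Remark 2 (Minimax Runtime).** For $\kappa\ge\Upsilon^C$, Theorems 4 and 5 give the characterization in the abstract. Their gap is no larger than the effect of a slight rescaling of $B$. Indeed, put $\lambda=\frac{1+\eta}{1-\eta}\le3$. Then (1) gives $H_{\lambda B}(T)\ge\lambda H_B(\lambda T)$, and hence $T_{1-\eta}(B)\le3\,T_{1+\eta}(\lambda B)$.

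The usual lower bound distributes the links of a chain among the clients, so that each client can pass information only a short way. Here that is not enough. Two clients at small distance $B_{ij}$ must have nearly equal gradients, although the faster one must be stopped much sooner than the slower one. We therefore give *every* client the entire chain, and hide its breaks in a rotating frame.

For an integer $p\ge2$, put $\varphi=\pi/(2p)$. For finitely supported real sequences $x,c$, let $\tilde c$ be $c$ with its entries at multiples of $p$ set to zero. Define

$$E_p(x,c)=\sum_n(x_{n+1}-x_n)^2+\sum_n(\tilde c_{n+1}-\tilde c_n)^2+2\tan\varphi\sum_n\tilde c_n\,(x_{n+1}-x_{n-1}).$$

We call the index $n$ a *site*.

**Lemma 6 (Hidden Breaks).** The form $E_p$ is positive semidefinite. After a rotation of $(x_n,c_n)$ at each site, it is block diagonal, and each block meets fewer than $2p$ consecutive sites.

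When $c$ is held at zero, $E_p$ is the same unbroken chain for every $p$. We arrange for the *other* clients to hold it near zero. Each client breaks its chain along its own auxiliary direction $\theta_i$, and strongly penalizes all directions orthogonal to $\theta_i$.

To choose these directions we use Bourgain's theorem [18]: every $m$-point metric embeds in Euclidean space with distortion at most $\chi=O(\log m)$. Points at distance zero are identified before embedding. Bars denote averages over clients.

**Lemma 7 (Directions).** Let $\delta\in(0,1]$, and suppose $m^{-2}\sum_{i,j}B_{ij}\ge2\chi/\delta$. There are $\theta_i\in\mathbb R^{m+1}$ such that, with $Q_i=\|\theta_i\|I-\theta_i\theta_i^\top/\|\theta_i\|$,

1. $\max\{1,\ \delta b_i/(3\chi)\}\le\|\theta_i\|\le2\max_{j,j'}B_{jj'}$;
2. $\|\theta_i-\theta_j\|\le\delta B_{ij}$ and $\|Q_i-Q_j\|\le2\delta B_{ij}$;
3. $\|\bar Q^{-1}\|\le10$ and $\|\bar Q^{-1}\bar\theta\|\le10$.

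Client $j$ then carries a share $\psi_j$ of the chain proportional to the $j$-th term of (1). Its blocks have length proportional to $\psi_j/\|\theta_j\|$, which is at most of order $\chi\tau_j/(\delta T)$. So one speed limit applies to every client, and no schedule can move information along the chain faster.

## 7 Conclusion

For convex local training, the equation $H(T)=1$ determines the optimal runtime, up to logarithmic factors and a slight rescaling of $B$. The same function tells the server which clients to replace by proxies.

Several questions remain open. The lower bound is for span algorithms, so it does not cover methods that transmit covariance matrices or exploit a preferred basis. We have not resolved the window between $T_{1+\eta}$ and $T_{1-\eta}$ as $\eta\to0$, or the regime of small $\kappa$. The upper bound needs convex clients, whereas [1] allows non-convex PŁ losses. Charging separately for local computation is a natural next step.

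## A Proofs

### A.1 Proof of Lemma 1

Let $\Delta_i=\nabla f_i(x)-\nabla f_i(y)$ and $\Delta=\frac1m\sum_j\Delta_j$. Since $\Delta_F=\frac1m\sum_j\Delta_{\beta(j)}$, Assumption 2 and (3) give

$$\|\Delta_F-\Delta\|\le\rho\|\Delta\| . \tag{5}$$

Hence $\eta\|\Delta\|\le\|\Delta_F\|\le2\|\Delta\|$. Part 1 follows from $\mu\|x-y\|\le\|\Delta\|\le L\|x-y\|$. Part 2 follows from

$$\|\Delta_i\|\le\|\Delta\|+\frac1m\sum_j\|\Delta_i-\Delta_j\|\le b_i\|\Delta\| .$$

For part 3, expand the squares and use $\sigma=1-\rho^2$ and (5):

$$\|\sigma\Delta-\Delta_F\|^2-\rho^2\|\Delta_F\|^2=\sigma\big(\|\Delta-\Delta_F\|^2-\rho^2\|\Delta\|^2\big)\le0 .$$

With $y=w$ this reads $\|\sigma\nabla f(x)-\nabla F(x)\|\le\rho\,\|\nabla F(x)-\sigma\nabla f(w)\|$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Sums run over clients with $\alpha_i>0$, and $\sum_iq_i=1$. Condition on the state before round $n$, and put $d_i=v_i-\nabla\phi_i(y)$. Since $z=y+\gamma\nabla F(y)$,

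$$\bar x-y+\frac\gamma n\sum_id_i=\Big(1-\frac1n\Big)(x_{n-1}-y). \tag{6}$$

For every $i$, let $u_i$ and $d_i^+$ be the values that would result if its tier were sampled. The optimality condition of the proximal step gives

$$d_i^+=\nabla\phi_i(u_i)-\nabla\phi_i(y),\qquad u_i-y+\lambda_id_i^+=\bar x-y+\lambda_id_i .$$

By convexity, $\langle u_i-y,d_i^+\rangle\ge0$. Therefore

$$\|u_i-y\|^2+\lambda_i^2\|d_i^+\|^2\le\|\bar x-y+\lambda_id_i\|^2 .$$

Multiply by $q_i$ and sum. On the left, Jensen's inequality gives $\mathbb E\|x_n-y\|^2\le\sum_iq_i\|u_i-y\|^2$. On the right, use $q_i\lambda_i=\gamma/n$, add $\|\frac\gamma n\sum_id_i\|^2$ to complete the square, and apply (6). This yields

$$\mathbb E\|x_n-y\|^2+\frac{\gamma^2}{n^2}\sum_i\frac{\|d_i^+\|^2-\|d_i\|^2}{q_i}\le\Big(1-\frac1n\Big)^2\|x_{n-1}-y\|^2 .$$

Let $V_n$ be the value of $\sum_S\sum_{i\in S}\|d_i\|^2/(p_Sq_i)$ after round $n$. The sum in the last display equals $\mathbb EV_n-V_{n-1}$. Hence

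$$P_n=n^2\|x_n-y\|^2+\gamma^2V_n$$

is a supermartingale, and $N^2\,\mathbb E\|x_N-y\|^2\le\gamma^2V_0$. Finally, $\sum_S\sum_{i\in S}a_i^2/(p_Sq_i)=M^2$, so Lemma 1(2) gives $V_0\le(M/\eta)^2\|\nabla F(y)-\nabla F(w)\|^2$. ∎

### A.3 Proof of Lemma 3 and Remark 1

Put $r=\|\nabla F(w)\|$ and $\gamma_j=2^{-j}\gamma_0$. For $0\le j<J$, define

$$y_j=\mathrm{prox}_{\gamma_jF}(z_j),\qquad e_j=\nabla F(y_j),\qquad \xi_j=(z_{j+1}-y_j)/\gamma_j .$$

*The first scale.* We have $y_0-w=-\gamma_0e_0$. Monotonicity of $\nabla F$ gives $\|e_0\|^2\le\langle e_0,\nabla F(w)\rangle$, and so $\|e_0-\nabla F(w)\|\le r$. By Lemma 1(1), $\gamma_0\|e_0\|\le r/(\eta\mu)$. Thus $\|e_0\|\le\eta r/16$.

*Changing scale.* We have $y_{j+1}-y_j=\gamma_{j+1}(2\xi_j-e_{j+1})$. Monotonicity gives $\langle e_{j+1}-e_j,\ e_{j+1}-2\xi_j\rangle\le0$. The identity

$$\|e\|^2+\|e-u-v\|^2=\|u\|^2+\|v\|^2+2\langle e-u,\,e-v\rangle$$

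then yields

$$\|e_{j+1}\|^2\le\|e_j\|^2+4\|\xi_j\|^2 . \tag{7}$$

*Induction.* Whenever $\mathbb E\|e_j\|^2\le r^2$, Lemma 2 and the choice of $N$ give

$$\mathbb E\|\xi_j\|^2\le\Big(\frac{2rM}{\eta N}\Big)^2\le\frac1J\Big(\frac{\eta r}{32}\Big)^2. \tag{8}$$

By (7), (8) and induction, $\mathbb E\|e_j\|^2\le(1+j/J)(\eta r/16)^2\le r^2$ for all $j<J$.

*The last scale.* Since $\gamma_{J-1}\le1/L$, Lemma 1(1) gives $\|\nabla F(z_J)\|\le\|e_{J-1}\|+2\|\xi_{J-1}\|$. The root mean square of the right side is at most $(\sqrt2+1)\eta r/16\le\eta r/4$. This proves Lemma 3.

*Inexact solves.* Suppose each $u_i$ has error at most $\varsigma$. The quantity $\sqrt{P_n}$ is a Euclidean norm of $(x_n-y,(d_i)_i)$. In this norm, the perturbation in round $n$ has squared length at most

$$n^2\varsigma^2+n^2\varsigma^2\sum_{i\in S}q_i/p_S=2n^2\varsigma^2 .$$

The one-step inequality in A.2 holds from any state. By Minkowski's inequality, the bound of Lemma 2 therefore grows by at most $\sqrt2N\varsigma$. With the parameters of Remark 1, the final bound in (8) still holds. ∎

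### A.4 Proof of Theorem 4

By Lemma 1(3) and Lemma 3, each phase multiplies $(\mathbb E\|\nabla f(w)\|^2)^{1/2}$ by at most $\rho+\eta/2=1-\eta/2$. After $R$ phases,

$$\mathbb Ef(w)-f^\star\le\frac{e^{-\eta R}\|\nabla f(w_0)\|^2}{2\mu}\le\kappa e^{-\eta R}\,(f(w_0)-f^\star)\le\epsilon\,(f(w_0)-f^\star).$$

A phase takes expected time $\tau_m+JN\sum_Sp_S\tau_S$. By Cauchy–Schwarz, $M\ge\sum_Sa_S\ge1$, so $N\le65M\sqrt J/\eta^2$. The choice of $p_S$ and Hölder's inequality give

$$M\sum_Sp_S\tau_S=\Big(\sum_S(a_S\tau_S)^{2/3}\Big)^{3/2}\le\sqrt\ell\sum_Sa_S\tau_S\le2\sqrt\ell\;T_\rho .$$

The last step uses $\tau_S\le2\tau_i$ for $i\in S$, together with (3). ∎

### A.5 Proof of Lemma 6

The remaining proofs do not use the notation of Section 5. Define

$$u_n=x_n\cos n\varphi+\tilde c_n\sin n\varphi,\qquad v_n=-x_n\sin n\varphi+\tilde c_n\cos n\varphi .$$

Then $u_n^2+v_n^2=x_n^2+\tilde c_n^2$, and

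$$u_nu_{n+1}+v_nv_{n+1}=\cos\varphi\,(x_nx_{n+1}+\tilde c_n\tilde c_{n+1})+\sin\varphi\,(x_n\tilde c_{n+1}-\tilde c_nx_{n+1}).$$

Summing over $n$ shows that

$$E_p(x,c)=P(u)+P(v),\qquad\text{where}\quad P(u)=2\sum_nu_n^2-\frac2{\cos\varphi}\sum_nu_nu_{n+1}.$$

At odd multiples of $p$, the $c$-axis is the $u$-axis. At even multiples, it is the $v$-axis. So passing from $c$ to $\tilde c$ deletes every $(2p)$-th coordinate of each rotated sequence and changes no other coordinate.

Each deleted coordinate forms a zero block. Each remaining block is $2I-\mathrm{Adj}/\cos\varphi$, where $\mathrm{Adj}$ is the adjacency matrix of a path on $2p-1$ vertices. The largest eigenvalue of $\mathrm{Adj}$ is $2\cos\frac\pi{2p}=2\cos\varphi$, so every block is positive semidefinite. ∎

### A.6 Proof of Lemma 7

By Bourgain's theorem, there are $\Phi_i\in\mathbb R^m$ with mean zero and

$$\delta B_{ij}/\chi\le\|\Phi_i-\Phi_j\|\le\delta B_{ij}.$$

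Put $r=\frac1m\sum_i\|\Phi_i\|$ and $\theta_i=(\Phi_i,r)$. Then $\bar\theta=(0,r)$.

*Part 1.* Averaging the lower embedding bound over $i$ and $j$ gives $2r\ge2$, so $\|\theta_i\|\ge1\ge\delta/\chi$. Averaging over $j$ alone gives $\sqrt2\|\theta_i\|\ge\|\Phi_i\|+r\ge\delta(b_i-1)/\chi$. Adding these two inequalities gives $3\|\theta_i\|\ge\delta b_i/\chi$. The upper bound holds because $\|\Phi_i\|\le\max_j\|\Phi_i-\Phi_j\|$ for every $i$.

*Part 2.* The first inequality is immediate. For the second, let $Q(\theta)=\|\theta\|I-\theta\theta^\top/\|\theta\|$ and $\nu=\theta/\|\theta\|$. The derivative of $Q$ in a unit direction $t\nu+v$, with $v\perp\nu$, is

$$t\,(I-\nu\nu^\top)-(v\nu^\top+\nu v^\top).$$

Its norm is at most $|t|+\|v\|\le2$. The segment from $\theta_i$ to $\theta_j$ avoids the origin, so the claim follows.

*Part 3.* Let $e=(e',e'')\in\mathbb R^m\times\mathbb R$ be a unit vector, and let $\Pi$ project onto $e^\perp$. Put $X=\frac1m\sum_i\|\Pi\theta_i\|$. Since $\frac1m\sum_i\|\theta_i\|\le2r$, Cauchy–Schwarz gives

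$$e^\top\bar Qe=\frac1m\sum_i\frac{\|\Pi\theta_i\|^2}{\|\theta_i\|}\ge\frac{X^2}{2r}.$$

We have $X\ge\|\Pi\bar\theta\|=r\|e'\|$. We also have $2X\ge\frac1m\sum_i\|\Pi(\Phi_i,0)\|\ge r|e''|$. Hence $5X^2\ge r^2$ and $\bar Q\succeq(r/10)I$. Both bounds now follow from $\|\bar\theta\|=r\ge1$. ∎

### A.7 Proof of Theorem 5

Put $T=T_{1+\eta}$ and $\delta=\eta/200$. It suffices to prove each of the two terms on its own instance and then take the harder instance.

**Step 1: The slowest client.** Let $d=1$, $f_i(w)=\frac12w^2$ for $i<m$, and $f_m(w)=\frac12(w-1)^2$. Assumption 2 holds for every $B$. The server's span is $\{0\}$ before time $\tau_m$, so time $\tau_m$ is necessary.

If $m^{-2}\sum B_{ij}<2\chi/\delta$, then (2) gives $T\le\frac1m\sum_ib_i\tau_i\le3\chi\tau_m/\delta$, and we are done. From now on we assume the opposite inequality, so Lemma 7 applies.

**Step 2: The instance.** Define

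$$\psi_j=\frac1{1+\eta}\,\min_i\Big(B_{ij}+\frac{b_i\tau_i}T\Big).$$

The definition of $T$ and the triangle inequality give

$$\bar\psi=1,\qquad|\psi_i-\psi_j|\le\frac{B_{ij}}{1+\eta},\qquad\frac{\tau_1}{2T}\le\psi_i\le\min\Big\{m,\ \frac{b_i\tau_i}T\Big\}. \tag{9}$$

Let $\nu_i=\theta_i/\|\theta_i\|$ and $s_i=\pi\psi_i/(2\|\theta_i\|)$. We write $O^*(\cdot)$ for bounds that hide a factor $\Upsilon^{O(1)}$. Since $T\le(1+\Upsilon)\tau_m$, each of $\psi_i$, $\|\theta_i\|$, $s_i$ and their reciprocals is $O^*(1)$.

We will choose an integer $k$, and then a number $\Lambda$, as sufficiently large absolute powers of $\lceil\Upsilon\rceil$. Set

$$p_i=\lceil ks_i\rceil,\qquad\varphi_i=\frac{\pi}{2p_i},\qquad R=\Big\lfloor\frac k4\ln\frac1\epsilon\Big\rfloor,\qquad N=R+4k .$$

For large $k$ we have $2\lceil\sqrt k\rceil\le p_i\le2ks_i$.

A model is $w=(x,z)$, with $x_n\in\mathbb R$ and $z_n\in\mathbb R^{m+1}$ at the sites $|n|<N$. Both sequences are zero at all other sites. Define $A_i$ and $f_i$ by

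$$w^\top A_iw=\psi_i\Big[E_{p_i}\big(x,(\langle z_n,\nu_i\rangle)_n\big)+k^{-2}\|w\|^2\Big]+\Lambda\sum_nz_n^\top Q_iz_n,$$

$$f_i(w)=\tfrac12w^\top A_iw-x_0 .$$

By Lemma 6, $A_i\succeq\psi_ik^{-2}I\succ0$. So $f_i$ is a linear regression loss up to an additive constant. The average satisfies $k^{-2}I\preceq A\preceq O^*(\Lambda)I$, and hence $\kappa\le\Upsilon^{O(1)}$.

**Step 3: Assumption 2 holds.** Let

$$(\mathcal Lx)_n=2x_n-x_{n+1}-x_{n-1},\qquad (Dx)_n=x_{n+1}-x_{n-1},\qquad K=\mathcal L+k^{-2}I .$$

Let $Z_i$ set the entries at multiples of $p_i$ to zero. In the coordinates $(x,z)$,

$$A_i=\begin{pmatrix}\psi_iK&F_i^\top\\F_i&G_i+\Lambda\,I\otimes Q_i\end{pmatrix},\qquad F_ix=\psi_i\tan\varphi_i\;(Z_iDx)\otimes\nu_i,$$

where $\|F_i\|\le2\psi_i$ and $\|G_i\|\le5\psi_i$.

Fix $w$ such that $Aw=(g,g')$ has norm $1$. Then $\|w\|\le k^2$, and

$$Kx=g-\bar F^\top z,\qquad\Lambda z=(I\otimes\bar Q^{-1})\,(g'-\bar Fx-\bar Gz). \tag{10}$$

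The second equation gives $\|z\|\le80k^2/\Lambda$. The first then gives

$$\|x-K^{-1}g\|\le160k^4/\Lambda . \tag{11}$$

Put $v=K^{-1}g$ and $y=Dv/k$. We claim that $y$ is bounded and almost unchanged by $Z_i$. First,

$$\|y\|^2\le\frac4{k^2}\,v^\top\mathcal Lv\le\frac4{k^2}\max_{\lambda\ge0}\frac\lambda{(\lambda+k^{-2})^2}=1 .$$

Next, $y_{n+1}-y_n=-\big((\mathcal Lv)_n+(\mathcal Lv)_{n+1}\big)/k$ whenever both sites lie in $(-N,N)$. Since $\|\mathcal Lv\|\le1$, these differences have sum of squares at most $4/k^2$.

Place each multiple $n$ of $p_i$ in $(-N,N)$ in an interval $I_n\subset(-N,N)$ of $l=\lceil\sqrt k\rceil$ sites. These intervals are disjoint because $p_i\ge2l$. By Cauchy–Schwarz,

$$y_n^2\le\frac2l\sum_{t\in I_n}y_t^2+2l\sum_{t,\,t+1\in I_n}(y_{t+1}-y_t)^2 .$$

Summing over these $n$ gives $\|y-Z_iy\|^2\le2/l+8l/k^2=O(k^{-1/2})$, which proves the claim.

The choice of $p_i$ gives $k\psi_i\tan\varphi_i=\|\theta_i\|\,(1+O(1/p_i))$. Write $\zeta=k^{-1/4}+k^4/\Lambda$. Together with (11) and the claim, this shows that

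$$F_ix=y\otimes\theta_i+O^*(\zeta).$$

Substituting this and (10) into the block form of $A_i$, we obtain

$$A_iw=\big(\psi_i\,g,\ \ y\otimes\theta_i+(I\otimes Q_i)\,\xi\big)+O^*(\zeta),\qquad \xi=(I\otimes\bar Q^{-1})g'-y\otimes\bar Q^{-1}\bar\theta .$$

The error is uniform in $w$. The vector $\xi$ does not depend on $i$, and $\|\xi\|\le20$ by Lemma 7(3). By (9) and Lemma 7(2),

$$\|(A_i-A_j)w\|\le\Big(\frac1{1+\eta}+41\delta\Big)B_{ij}+O^*(\zeta)\le\Big(1-\frac\eta4\Big)B_{ij}+O^*(\zeta).$$

If $B_{ij}>0$, then $\eta B_{ij}\ge\Upsilon^{-2}$, so the right side is at most $B_{ij}$ for large $k$ and $\Lambda$. If $B_{ij}=0$, then $\psi_i=\psi_j$ and $\theta_i=\theta_j$, so $A_i=A_j$. In both cases $\|(A_i-A_j)A^{-1}\|\le B_{ij}$.

**Step 4: A common speed limit.** The matrix $Q_i=\|\theta_i\|(I-\nu_i\nu_i^\top)$ acts only on directions that $E_{p_i}$ does not involve. The term $k^{-2}\|w\|^2$ is invariant under rotations. So by Lemma 6, $A_i$ is block diagonal in an orthonormal basis of vectors supported on single sites. Each block meets fewer than $2p_i$ consecutive sites.

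Consequently, the $A_i$-invariant subspace generated by vectors supported on $|n|\le r$ is supported on $|n|\le r+2p_i$. By (9) and Lemma 7(1),

$$2p_i\le4ks_i\le V\tau_i,\qquad\text{where}\quad V=\frac{20\chi k}{\delta T}.$$

Each $\nabla f_i(0)$ is supported at site $0$. By Definition 2 and induction on $\lfloor t/\tau_1\rfloor$, the server's span at time $t$ is supported on $|n|\le Vt$. In particular, it is supported on $|n|\le R$ up to time

$$t_0=\frac{\delta\,T}{80\chi}\,\ln\frac1\epsilon .$$

**Step 5: The optimum is out of reach.** Define $\omega$ by $2\sinh(\omega/2)=1/k$, so that $\frac1{2k}\le\omega\le\frac1k$. Let $e_0$ be the unit sequence at site $0$. Direct substitution shows that $v=K^{-1}e_0$ is

$$v_n=\frac{\sinh(\omega(N-|n|))}{2\sinh\omega\,\cosh(\omega N)} .$$

Since $N\ge4k$, we have $0.4k\le v_0\le0.5k$. For $0\le n\le N-k$,

$$v_n/v_0\ge e^{-\omega n}\big(1-e^{-2\omega(N-n)}\big)\ge\tfrac12e^{-n/k}.$$

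Hence $v_n\ge0.07\,k\epsilon^{1/4}$ for $R<n\le R+k$.

The minimizer $w^\star=(x^\star,z^\star)$ satisfies $Aw^\star=(e_0,0)$, so (11) applies to it. For large $\Lambda$, we get $x_0^\star\le k$, and $x_n^\star\ge k\epsilon^{1/4}/15$ at those $k$ sites. Thus $f(0)-f^\star=x_0^\star/2\le k/2$. On the other hand, every $w$ supported on $|n|\le R$ satisfies

$$f(w)-f^\star\ge\frac{\|w-w^\star\|^2}{2k^2}\ge\frac{k\sqrt\epsilon}{450}.$$

The relative error is therefore at least $\sqrt\epsilon/225$, which exceeds $\epsilon$ because $\epsilon\le10^{-5}$. No $\epsilon$-minimizer is available by time $t_0=\Omega\big(\eta\,T_{1+\eta}\log(1/\epsilon)/\log m\big)$. Together with Step 1, this proves both statements. ∎
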